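\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{a4wide,microtype}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{A direct proof of the limit theorem for rate change detection\\ in spike trains with weak dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in the firing rate of a neuron can be detected by comparing spike counts in adjacent moving windows. The Multiple Filter Test (MFT) takes its rejection threshold from a Gaussian limit of these count differences. For weakly dependent inter spike intervals (ISIs), Messer, Costa, Roeper and Schneider derived this limit from a functional central limit theorem for stationary sequences and a limit theorem for inverse processes.

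We prove their result, under the same assumptions, without either theorem and without any compactness argument in path space. The spike count is compared with a step function on a fixed grid. One application of Doob's inequality controls both the fluctuation between grid points and the randomness of the number of spikes. What remains is a central limit theorem for a random vector, whose short proof is included. The argument treats all window sizes jointly, and its first step also gives uniform consistency of the global and local variance estimators in a few lines.
\end{abstract}

\section{Introduction}
Neurons transmit information through their firing rate, while many statistical methods for spike trains presuppose that this rate is constant. Both facts call for tests that detect rate changes. Such tests have to allow for serial correlations between inter spike intervals (ISIs), which are common in recordings \citep[e.g.,][]{Ratnam2000,Farkhooi2009} and which alter the variability of spike counts.

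The multiple filter test (MFT) was introduced by \citet{Messer2014} for independent ISIs and extended to weak dependencies by \citet{Messer2017}. The main theorem of the latter article, Proposition 2.2, says that under a constant rate the standardized difference of the counts in two adjacent windows converges, as a process, to a second difference of Brownian motion. Its proof delegates the work to two results. A functional central limit theorem (FCLT) gives a Brownian limit for the partial sums of the ISIs \citep[Thm.~19.1]{Billingsley1999}, and the theorem of \citet{Vervaat1972} carries this limit over to the counting process. Later work on moving sums by \citet{Kirch2021} takes an invariance principle as its assumption.

For the FCLT itself, the usual route leads through the martingale approximation of \citet{Gordin1969} to an FCLT for martingales. The latter has been proved by tightness and identification of the limit \citep[e.g.,][]{Brown1971,McLeish1974,Whitt2007} and by Skorokhod embedding \citep[e.g.,][]{Hall1979}. A complete proof along these lines thus establishes one limit theorem in path space and then converts it into a second one.

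The idea of the present proof is to skip the first of these limit theorems, so that no conversion is needed. Divide the ISIs into a fixed number of long blocks. The law of large numbers locates the current spike within three consecutive blocks, simultaneously for all times. A maximal inequality over three blocks costs no more than one over a single block, which the usual tightness proof needs anyway. It allows us to replace the random spike number by the deterministic right end of the three blocks. The resulting process is a function of finitely many block sums, and an ordinary central limit theorem completes the proof.

The individual devices are classical, and our contribution is the shorter way in which they are combined. The martingale decomposition is that of \citet{Gordin1969}, and the product used for the central limit theorem is that of \citet{McLeish1974}. Bounding the oscillation of a martingale by the limit law of its increments goes back to \citet{Brown1971} and \citet{Loynes1970,Loynes1976}. Approximation on a fixed grid is the method of \citet{Erdos1946} and \citet{Donsker1951}. A single random index was replaced by a deterministic one by \citet{Anscombe1952} and, using a maximal inequality, by \citet{Renyi1957}. Closest to our idea is \citet{Billingsley1962}, who related Anscombe's condition to tightness and deduced limit theorems for random indices from the invariance principle. All of these devices are proved below in the form in which they are used.

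Section \ref{sect:mft} recalls the MFT. The limit theorem is stated and proved in section \ref{sect:main}, and section \ref{sect:examples} describes processes and estimators to which it applies. In section \ref{sect:disc} we compare the proof with the existing ones. Consistency of the estimators is shown in the Appendix.

\section{Convergence of the Multiple Filter Test under Weak Dependencies}
Let $\{\xi_i\}_{i\ge1}$ be the ISIs, or life times, of a spike train. We write $S_0:=0$ and $S_k:=\xi_1+\dots+\xi_k$ for the spike times and $N_t:=\max\{k\ge0: S_k\le t\}$ for the counting process. We work under the null hypothesis of a constant rate, with $\mu:=\E[\xi_1]>0$.

\subsection{The MFT and its limit process}\label{sect:mft}
Fix $T>0$ and a finite set $H\subset(0,T/2]$ of window sizes. For $h\in H$ and a scale parameter $n\in\mathbb N$, the filtered derivative process is
\begin{equation}\label{eq:G}
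G^{(n)}_{h,t}:=\frac{(N_{n(t+h)}-N_{nt})-(N_{nt}-N_{n(t-h)})}{\hat s_{nh,nt}},\qquad t\in[h,T-h],
\end{equation}
where $\hat s_{nh,nt}\ge 0$ estimates the standard deviation of the numerator, and $G^{(n)}_{h,t}:=0$ if $\hat s_{nh,nt}=0$. For a function $f$ on $[0,T]$ put
\[
(\varphi_hf)(t):=\frac{f(t+h)-2f(t)+f(t-h)}{\sqrt{2h}},\qquad t\in[h,T-h].
\]
The limit process is $L_h:=\varphi_hW$, with the same standard Brownian motion $W$ for all $h$. The MFT centers and scales each $\sup_t|G^{(n)}_{h,t}|$ by constants that depend on $h$, takes the maximum over $H$, and compares the result with a quantile of the same functional of $(L_h)_{h\in H}$.

\subsection{The limit theorem for weak dependencies}\label{sect:main}
We use the class of processes of \citet[Def.~2.1]{Messer2017}. Let $\rho_\ell:=\mathrm{Cov}(\xi_1,\xi_{1+\ell})$, and let $\|\cdot\|_2$ be the $L^2$-norm.

\begin{defi}\label{def:P}
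A point process belongs to $\mathscr P$ if its life times form a stationary ergodic sequence of a.s.\ positive, square-integrable random variables such that
\begin{equation}\label{eq:cond}
\sum_{i=2}^\infty\big\|\E[\xi_1-\mu\mid \xi_i,\xi_{i+1},\ldots]\big\|_2<\infty
\qquad\text{and}\qquad
\rho^2:=\rho_0+2\sum_{\ell=1}^\infty\rho_\ell>0 .
\end{equation}
\end{defi}

The second series converges absolutely, because by the Cauchy--Schwarz inequality $|\rho_\ell|$ is at most $\sqrt{\rho_0}$ times the term $i=\ell+1$ of the first.

The space $D[h,T-h]$ of c\`adl\`ag functions carries the Skorokhod metric
\[
d_{SK}(f,g):=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|_\infty,\|f\circ\lambda-g\|_\infty\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of the interval. We only need that $d_{SK}(f,g)\le\|f-g\|_\infty$, with equality if $g$ is constant. For a single window, the following statement is Proposition 2.2 of \citet{Messer2017}.

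\begin{prop}\label{prop:main}
Consider a process in $\mathscr P$ and put $s_{nh}^2:=2nh\rho^2/\mu^3$. Suppose that for every $h\in H$ we have $(\hat s_{nh,nt}/s_{nh})_t\to(1)_t$ in probability in $(D[h,T-h],d_{SK})$. Then, as $n\to\infty$,
\[
(G^{(n)}_h)_{h\in H}\dto(L_h)_{h\in H}\qquad\text{in }\prod_{h\in H}(D[h,T-h],d_{SK}).
\]
\end{prop}

The proof relies on the following textbook facts.
\begin{itemize}
\item \emph{Ergodic theorem.} If $\eta_k=g(\xi_k,\xi_{k+1},\ldots)$ is integrable, then $(\eta_1+\dots+\eta_k)/k\to\E[\eta_1]$ a.s., and hence $\eta_k/k\to0$ a.s.
\item \emph{Doob's inequality.} A nonnegative submartingale $Q_1,\ldots,Q_k$ satisfies $\Prob(\max_rQ_r>\varepsilon)\le\E[Q_k]/\varepsilon$ for $\varepsilon>0$.
\item \emph{Convergence in distribution} can be tested with bounded Lipschitz functions, and for random vectors with characteristic functions. For $L^2$-bounded random variables it implies convergence of the means.
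\end{itemize}

\noindent\textbf{Proof:} With $c_n:=\sqrt{\mu/n}$, define
\[
Z^{(n)}_t:=c_n(\mu N_{nt}-nt)/\rho,\qquad t\in[0,T].
\]
Then $G^{(n)}_{h,t}=(s_{nh}/\hat s_{nh,nt})\,(\varphi_hZ^{(n)})(t)$ wherever $\hat s_{nh,nt}>0$.

\medskip\noindent\emph{Step 1: Law of large numbers.}
If $f:[0,\infty)\to\mathbb R$ is bounded on bounded sets, then
\begin{equation}\label{eq:U}
\frac{f(u)}{u}\to a\quad(u\to\infty)\qquad\text{implies}\qquad
\sup_{0\le t\le T}\Big|\frac{f(nt)}{n}-at\Big|\to0\quad(n\to\infty),
\end{equation}
since for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|f(u)-au|\le C_\varepsilon+\varepsilon u$ for all $u$. By the ergodic theorem $S_k/k\to\mu$ a.s. Thus $N_u$ is finite and tends to infinity, and $S_{N_u}\le u<S_{N_u+1}$ gives
\begin{equation}\label{eq:N}
N_u/u\to1/\mu\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 2: Martingale decomposition.}
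Enlarging the probability space if necessary, extend the life times to a stationary sequence indexed by $\mathbb Z$. Let $\F_k:=\sigma(\xi_k,\xi_{k+1},\ldots)$ and
\[
X_k:=\frac{\mu-\xi_k}{\rho},\qquad Y_k:=\sum_{i<k}\E[X_i\mid\F_k],\qquad D_k:=X_k+Y_k-Y_{k+1}.
\]
The series converges in $L^2$ by (\ref{eq:cond}), and $Y_k$ and $D_k$ are fixed functions of $(\xi_k,\xi_{k+1},\ldots)$. Since $\E[X_k+Y_k\mid\F_{k+1}]=Y_{k+1}$, we have $\E[D_k\mid\F_{k+1}]=0$ and
\[
\E[D_1^2]=\E[(X_1+Y_1)^2]-\E[Y_2^2]=\E[X_1^2]+2\sum_{i<1}\E[X_1X_i]=1 .
\]
Let $M_k:=D_1+\dots+D_k=(k\mu-S_k)/\rho+Y_1-Y_{k+1}$ for $k\ge0$. The remainder $R(u):=(\mu N_u-u)/\rho-M_{N_u}$ satisfies
\[
|R(u)|\le|Y_1|+|Y_{N_u+1}|+\xi_{N_u+1}/\rho .
\]
As $Y_k^2/k\to0$ and $\xi_k^2/k\to0$ a.s., (\ref{eq:N}) yields $R(u)^2/u\to0$ a.s. By (\ref{eq:U}) with $f=R^2$,
\begin{equation}\label{eq:rem}
\sup_{0\le t\le T}\big|Z^{(n)}_t-c_nM_{N_{nt}}\big|\to0\quad\text{a.s.}
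\end{equation}

\medskip\noindent\emph{Step 3: Block sums.}
We claim that for every fixed $J\in\mathbb N$, as the integer $b$ tends to infinity,
\begin{equation}\label{eq:clt}
\big(M_{jb}/\sqrt b\,\big)_{1\le j\le J}\dto(W_j)_{1\le j\le J}.
\end{equation}
Fix $\theta\in\mathbb R^J$. Put $v:=\sum_j\theta_j^2$, $x_k:=\theta_{\lceil k/b\rceil}D_k/\sqrt b$ for $1\le k\le Jb$, and $x^*:=\max_k|x_k|$. Passing to the increments in (\ref{eq:clt}), we have to show that $\E[\exp(\ii\sum_kx_k)]\to e^{-v/2}$. By the ergodic theorem for $D_k^2$, we have $\sum_kx_k^2\to v$ and $D_k^2/k\to0$ a.s., and the latter gives $x^*\to0$ a.s. Moreover, $\E[(x^*)^2]\le\sum_k\E[x_k^2]=v$. Define
\[
I_l:=\mathbf 1\Big\{\sum_{l<r\le Jb}x_r^2\le v+1\Big\},\qquad \Pi_k:=\prod_{l=k}^{Jb}(1+\ii x_lI_l),\qquad \Pi_{Jb+1}:=1.
\]
Bounding the first factor with $I_l=1$ by $1+x^*$, and the later ones by $|1+\ii x|\le e^{x^2/2}$, gives $|\Pi_k|\le(1+x^*)e^{(v+1)/2}$. Hence the $\Pi_k$ are bounded in $L^2$, uniformly in $b$. Since $I_k$ and $\Pi_{k+1}$ are $\F_{k+1}$-measurable, $\E[\Pi_k\mid\F_{k+1}]=\Pi_{k+1}$, so that $\E[\Pi_1]=1$. Almost surely, all $I_l$ equal $1$ for large $b$, and $\log(1+\ii x)=\ii x+x^2/2+O(|x|^3)$ shows that
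\[
\Pi_1-e^{v/2}\exp\Big(\ii\sum_kx_k\Big)\to0 .
\]
This difference is bounded in $L^2$, so its mean tends to zero as well. This proves (\ref{eq:clt}).

\medskip\noindent\emph{Step 4: Rounding the spike number.}
Fix $\varepsilon\in(0,1)$ and put $\delta:=\varepsilon^5$, $b:=\lceil n\delta/\mu\rceil$ and $j(t):=\lfloor t/\delta\rfloor+2$. Then $bc_n^2\to\delta$, so by (\ref{eq:clt}) any finite number of the variables $c_nM_{jb}$ converge jointly in distribution to the $W_{j\delta}$. Consider the step functions
\[
U^{(n)}_t:=c_nM_{j(t)b}\qquad\text{and}\qquad U_t:=W_{j(t)\delta},\qquad t\in[0,T].
\]
By (\ref{eq:U}) and (\ref{eq:N}), $N_{nt}/b\to t/\delta$ uniformly on $[0,T]$ a.s., and $t/\delta$ lies between $j(t)-2$ and $j(t)-1$. Hence, almost surely, for all large $n$,
\[
(j(t)-3)\,b\le N_{nt}\le j(t)\,b\qquad\text{for all }t\in[0,T].
\]
Together with (\ref{eq:rem}), this gives almost surely
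\[
\|Z^{(n)}-U^{(n)}\|_\infty\le\max_{2\le j\le j(T)}V_j+o(1),\qquad
V_j:=c_n\max_{1\le r\le3b}|D_{jb}+D_{jb-1}+\dots+D_{jb-r+1}| .
\]
The sums in $V_j$ form a martingale in $r$ for the increasing $\sigma$-fields $\F_{jb-r+1}$, and the last of them is distributed as $M_{3b}$. We apply Doob's inequality to the convex function $(c_n|\cdot|-\varepsilon)^+$ of this martingale. As $\E[(c_nM_{3b})^2]=3bc_n^2$ is bounded, we obtain
\[
\Prob(V_j>2\varepsilon)\le\frac{\E[(c_n|M_{3b}|-\varepsilon)^+]}{\varepsilon}
\longrightarrow\frac{\E[(|W_{3\delta}|-\varepsilon)^+]}{\varepsilon}
\le\frac{\E[W_{3\delta}^4]}{\varepsilon^4}=27\delta\varepsilon .
\]
There are at most $(T+1)/\delta$ values of $j$, so
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\Prob\big(\|Z^{(n)}-U^{(n)}\|_\infty>3\varepsilon\big)\le27(T+1)\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Let $F$ be a bounded Lipschitz function on $\prod_hD[h,T-h]$, metrized by the maximum of the Skorokhod distances, and put $\psi(f):=F((\varphi_hf)_{h\in H})$. Since $d_{SK}(\varphi_hf,\varphi_hg)\le4\|f-g\|_\infty/\sqrt{2h}$, there is a constant $C$ with
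\[
|\psi(f)-\psi(g)|\le C\min\{1,\|f-g\|_\infty\}.
\]
In particular, $\psi(U^{(n)})$ is a fixed bounded continuous function of $(c_nM_{jb})_{j\le j(T)}$, so $\E[\psi(U^{(n)})]\to\E[\psi(U)]$. By (\ref{eq:key}),
\[
\limsup_{n\to\infty}\big|\E[\psi(Z^{(n)})]-\E[\psi(W)]\big|
\le C\Big(3\varepsilon+27(T+1)\varepsilon+\E\big[\min\{1,\|U-W\|_\infty\}\big]\Big).
\]
The right hand side tends to zero with $\varepsilon$, because $|j(t)\delta-t|\le2\delta$ and $W$ is uniformly continuous on $[0,T+2]$. Thus $(\varphi_hZ^{(n)})_h\dto(L_h)_h$.

It follows that $\|\varphi_hZ^{(n)}\|_\infty=d_{SK}(\varphi_hZ^{(n)},0)$ is bounded in probability. The assumption on $\hat s$ means that $\sup_t|\hat s_{nh,nt}/s_{nh}-1|\to0$ in probability. Therefore $\|G^{(n)}_h-\varphi_hZ^{(n)}\|_\infty\to0$ in probability for each $h$, and $\E[F((G^{(n)}_h)_h)]\to\E[F((L_h)_h)]$.\hfill$\Box$

\subsection{Processes and estimators for practical application}\label{sect:examples}
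To apply Proposition \ref{prop:main} one needs a model in $\mathscr P$ and a consistent estimator. We recall the choices made by \citet{Messer2017}.

\subsubsection{Processes with short range dependencies}
Suppose that the life times are stationary, positive and square-integrable, and that $(\xi_i)_{i\le k}$ is independent of $(\xi_i)_{i>k+m}$ for some $m\ge0$ and all $k$. Such an $m$-dependent sequence is ergodic, and both series in (\ref{eq:cond}) are finite sums. The process therefore lies in $\mathscr P$ whenever $\rho^2>0$. Renewal processes are the case $m=0$.

\subsubsection{Global and local estimators}\label{sect:est}
For a given time interval, let $\hat\mu$ be the average of the life times in it, and let $\hat\rho_\ell$ be the average of the products $\xi_i\xi_{i+\ell}$ of these life times, minus $\hat\mu^2$. Put $\hat\rho^2:=\hat\rho_0+2\sum_{\ell=1}^m\hat\rho_\ell$. The global estimator uses the interval $(0,nT]$, and the local estimator uses the left window $(n(t-h),nt]$ and the right window $(nt,n(t+h)]$ separately:
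\begin{equation}\label{eq:est}
\hat s^2_{nh,nt}:=2nh\,\frac{\hat\rho^2}{\hat\mu^3}\quad\text{(global)},\qquad
\hat s^2_{nh,nt}:=nh\Big(\frac{\hat\rho_{\mathrm{le}}^2}{\hat\mu_{\mathrm{le}}^3}+\frac{\hat\rho_{\mathrm{ri}}^2}{\hat\mu_{\mathrm{ri}}^3}\Big)\quad\text{(local)}.
\end{equation}
Undefined or negative values are replaced by zero. If $\rho_\ell=0$ for all $\ell>m$, both estimators satisfy the assumption of Proposition \ref{prop:main}, by Lemma \ref{lemm:est} in the Appendix.

\section{Discussion}\label{sect:disc}
We have derived the limit process of the MFT for the whole class $\mathscr P$ and for every consistent estimator, with no additional moment or mixing assumption. Since the convergence is joint in $h$ and the supremum norm is continuous for $d_{SK}$, the test statistic of the MFT converges in distribution as well.

The proof printed in \citet{Messer2017} takes fewer lines than ours, because it quotes the FCLT and the inversion theorem. The simplification appears when these results are counted with their proofs. The shortest complete route that we know from the literature consists of Gordin's decomposition, McLeish's central limit theorem and Brown's oscillation bound, followed by the deduction of the FCLT for partial sums, its transfer to the counting process by inversion or a random time change, and the mapping theorem in Skorokhod space. Our proof keeps the first three calculations. The transfer theorem is replaced by taking three blocks instead of one in Step 4. The FCLT for partial sums is never formed, and all that is left of the theory of weak convergence in path space is the triangle inequality of Step 5. In particular, we need no tightness criterion, no theorem of Prokhorov and no embedding. We also avoid the question of where $\varphi_h$ is Skorokhod continuous, which can fail at paths with two jumps at distance $h$.

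The treatment of the estimators becomes shorter too. In \citet{Messer2017} it takes five lemmas and repeated discretization arguments, some of them referred to \citet{Messer2014}. Here it follows from (\ref{eq:U}), the known fact that a strong law of large numbers implies its own functional form \citep[see][]{Glynn1988}.

Like the original result, ours concerns windows that grow in proportion to the recording time, and it gives no rate of convergence. For windows that grow more slowly, we refer to \citet{Kirch2021}, who work under an invariance principle with a rate.

\begin{appendix}
\section{Proofs}
The following statement contains Lemmas A.1 and A.2 of \citet{Messer2017}.

\begin{lemm}\label{lemm:est}
Consider a process in $\mathscr P$ with $\rho_\ell=0$ for all $\ell>m$, and let $h\in(0,T/2]$. Both estimators in (\ref{eq:est}) satisfy, almost surely as $n\to\infty$,
\[
\sup_{h\le t\le T-h}\big|\hat s_{nh,nt}^2/n-2h\rho^2/\mu^3\big|\to0 .
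\]
\end{lemm}

\noindent\textbf{Proof:} Let $\eta_i$ be either $\xi_i$ or $\xi_i\xi_{i+\ell}$ with $0\le\ell\le m$. Put $A_k:=\eta_1+\dots+\eta_k$, and $A_k:=0$ for $k\le0$. Every average in section \ref{sect:est} belongs to an interval $(nx,ny]$ with $0\le x<y\le T$ and $y-x\ge h$, and has the form
\begin{equation}\label{eq:avg}
\frac{A_{N_{ny}+q}-A_{N_{nx}+p}}{N_{ny}-N_{nx}+q-p},
\end{equation}
where the fixed integers $p,q$ account for the life times omitted at the ends of the interval. By the ergodic theorem and (\ref{eq:N}), $A_{N_u+r}/u\to\E[\eta_1]/\mu$ a.s.\ for every fixed integer $r$. Hence, by (\ref{eq:U}), the numerator and the denominator of (\ref{eq:avg}), divided by $n$, converge a.s.\ and uniformly in $x,y$ to $(y-x)\E[\eta_1]/\mu$ and to $(y-x)/\mu\ge h/\mu$. So (\ref{eq:avg}) converges uniformly to $\E[\eta_1]$. Thus $\hat\mu\to\mu$ and $\hat\rho_\ell\to\rho_\ell$ a.s., uniformly over all these intervals. As $\mu>0$ and $\rho^2=\rho_0+2\sum_{\ell=1}^m\rho_\ell>0$, the claim follows.\hfill$\Box$
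\end{appendix}

\end{document}
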